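\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\AC}{\mathcal{AC}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Clause}{\mathit{Clause}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Short proofs for consistent query answers\\ under aggregate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short proofs for CQA under aggregate constraints}
\institute{}
\maketitle

\begin{abstract}
The data complexity of consistent answers to ground atomic queries under
linear aggregate-sum constraints is revisited, for repairs that update
numerical values.
Flesca, Furfaro and Parisi showed that the problem is $\Pi_2^p$-complete for
\emph{set}-minimal repairs and $\Delta_2^p[\log n]$-complete for
\emph{card}-minimal ones, by encoding circuits and appealing to the complexity
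of belief revision.
A shorter proof of both results is given.
The lower bounds use one fixed inequality and one fixed query, and start
directly from quantified boolean formulas and from oracle machines.
The upper bounds hold for every fixed set of constraints, over integer and
real attributes, with input numbers given as rationals.
\end{abstract}

\section{Introduction}
Numerical data are often subject to constraints on sums: a total has to match
its parts, or expenses have to stay within a budget.
Flesca, Furfaro and Parisi~\cite{FFP05} proposed to repair violations of such
\emph{aggregate constraints} by changing numerical values, and to trust a
tuple when it is present after every minimal repair.
Their main result determines the complexity of this test for two notions of
minimality: the set of changed values is minimal under inclusion
(\emph{set}-minimal semantics), or it has the least possible size
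(\emph{card}-minimal semantics).

Both notions look at \emph{which} values are changed, and neither looks at
what they become.
The next example shows the consequence on which our lower bounds are based.

\begin{example}\label{ex:stock}
In Table~\ref{tab:stock}, quantities are required to be non-negative, and the
two detail rows must add up to the aggregate row.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|r|}
\hline
\textit{Site} & \textit{Type} & \textit{Qty}\\
\hline
North & det & $40$\\
South & det & $-20$\\
Total & aggr & $70$\\
\hline
\end{tabular}
\vspace*{2mm}
\caption{The relation \textit{Stock}}
\label{tab:stock}
\end{table}

\noindent
Every repair has to change the quantity of South.
Since this update is paid for in any case, the new value can be chosen freely,
and choosing $30$ restores the sum as well.
This is the only minimal repair under either semantics.
\end{example}

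Thus a value that starts out of range behaves like an existentially quantified
variable, whereas a value that starts in range is changed only when this cannot
be avoided.
Both complexity bounds can be read off from this distinction in a few lines.

\subsection{Related Work}
Consistent query answers, defined through repairs, are due to~\cite{ABC99}.
Repairs of numerical attributes under a different distance are studied
in~\cite{BBFL08}.
The framework and the complexity classifications considered here come
from~\cite{FFP05}.
There, NOR circuits are represented by means of three relations, seven
aggregation functions and six constraints.
Hardness of query answering is then imported from two theorems of Eiter and
Gottlob~\cite{EG92}, on the revision operators of Satoh and of Dalal.
Membership relies on a lemma about small repairs whose proof is sketched, and
on a variant of it that is stated without proof.
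The study was continued in the journal article~\cite{FFP10}.
Our comparisons refer to the arXiv text of~\cite{FFP05}, as we have not
consulted the proofs in~\cite{FFP10}.

Related lower bounds are known in other settings.
Inference from minimal models is $\Pi_2^p$-complete~\cite{EG93}, and reductions
from quantified formulas to query answering under tuple-level repairs appear
in~\cite{CM05,SC10}.
For cardinality, $\Delta_2^p[\log n]$-hardness is obtained in~\cite{LB07} by a
block construction on graphs, starting from a clique problem.
In~\cite{CPW18} it is obtained through two intermediate lexicographic problems
and a weighting by copies of variables.
None of these results is used below.

Several ideas are borrowed.
Out-of-range initial values are used in~\cite{FFP05}, for gates and for atoms
outside the knowledge base, and so is the passage from a repair to a linear
system.
Writing clauses as inequalities goes back to~\cite{Karp72}.
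Pairing a variable with its complement, so that minimization cannot affect it,
is a standard device of circumscription~\cite{dKK89}, and is combined with a
guard variable in~\cite{EG92,EG93}.
Unfolding logarithmically many oracle calls into a tree of queries is standard
for bounded query classes~\cite{BH91,Wag90}.
Describing a computation by the linear tests it performs is familiar from
additive machines over the reals~\cite{Koi94}.

\subsection{Main Contribution}
We reprove the two theorems of~\cite{FFP05} on the data complexity of
consistent answers to ground atoms (Theorems~\ref{th:set} and~\ref{th:card}).
The classifications are not new; the contribution is the proof, which is
simpler in three respects.
\begin{enumerate}
\item[i)]
One inequality over two relations replaces the representation of circuits.
\item[ii)]
Belief revision disappears.
Each lower bound is given by a one-line formula, built from a
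$\forall\exists$ formula in one case and from an arbitrary oracle machine in
the other.
No problem has to be known complete for $\Delta_2^p[\log n]$ in advance.
\item[iii)]
One argument about small repairs, with no normal forms or case analysis,
preserves the constraints, the updated positions and the query together.
\end{enumerate}
The only results taken from the literature are the classical ones listed in
Section~\ref{sec:facts}, none of which concerns repairs or minimal models.
The other two theorems of~\cite{FFP05}, on repair existence and minimal-repair
checking, follow along the way; the main proofs do not depend on them.

\section{Preliminaries}
We work in the framework of~\cite{FFP05}.
Each attribute of a database scheme $\DS$ ranges over the integers, the reals
or the strings, and some numerical attributes are designated as
\emph{measure attributes}.
Numbers occurring in the input or in the constraints are rationals written in
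binary, and sizes are counted in bits.

\subsection{Aggregate constraints}
An \emph{attribute expression} on a relational scheme $R$ is an affine
combination of its numerical attributes.
An \emph{aggregation function} has the form
\[
\chi(x_1,\dots,x_k)=
\texttt{SELECT sum}(e)\ \texttt{FROM}\ R\ \texttt{WHERE}\
C\wedge A_1\!=\!x_1\wedge\dots\wedge A_k\!=\!x_k ,
\]
where $e$ is an attribute expression, the $A_i$ are attributes of $R$, and $C$
is a boolean combination of comparisons between attributes, constants or
attribute expressions.
An empty sum is $0$.

\begin{definition}[Aggregate constraint]
An aggregate constraint is a sentence
\begin{equation}\label{eq:ac}
\forall x_1,\dots,x_k\ \Bigl(\phi(x_1,\dots,x_k)\implies
\sum_{i=1}^{r} c_i\cdot\chi_i(X_i)\le K\Bigr),
\end{equation}
in which $\phi$ is a conjunction of relational atoms containing all of
$x_1,\dots,x_k$, the $c_i$ and $K$ are constants, and each aggregation function
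$\chi_i$ is applied to a list $X_i$ of constants and variables among
$x_1,\dots,x_k$.
\end{definition}

Measure attributes may occur anywhere, including in joins of $\phi$ and in
\texttt{WHERE} clauses.
We omit the quantifiers, and we also write $\ge$, which amounts to changing
signs.

All results concern data complexity.
A problem is called complete for a class if it belongs to the class for every
fixed scheme $\DS$ and finite set $\AC$ of aggregate constraints, and is hard
under polynomial-time many-one reductions for some fixed $\DS$ and $\AC$.

\subsection{Updates}
A \emph{cell} of a database $D$ is a pair $\langle t,A\rangle$, where $t$ is a
tuple of $D$ and $A$ is one of its measure attributes.
An \emph{update} $U$ (a consistent database update, in the terminology
of~\cite{FFP05}) selects a set $\lambda(U)$ of cells and gives each of them one
new value from its domain, different from the old one.
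The resulting database is $U(D)$.
We identify $U$ with the vector $\mathbf{x}$ of the values held by all the
cells after the update.
Then $\lambda(U)$ is the set of positions where $\mathbf{x}$ differs from $D$.

\subsection{Classical results}\label{sec:facts}
Models of propositional formulas are identified with their sets of true
variables.
Satisfiability is NP-complete~\cite{Cook71}, and deciding the truth of
$\forall X\,\exists Y\,H$, for a propositional formula $H$, is
$\Pi_2^p$-complete~\cite{Sto76}.
The class $\Delta_2^p[\log n]$ consists of the languages decided in polynomial
time with $O(\log n)$ calls to an NP oracle, which can be taken to be
satisfiability.

\begin{fact}[\cite{Tse68}]\label{f:cnf}
Given a formula $F$, one can compute in polynomial time a conjunction $F'$ of
three-literal clauses (repetitions allowed), with additional variables, such
that the models of $F$ are exactly the restrictions of the models of $F'$.
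A model of $F$ can be extended to a model of $F'$ in polynomial time.
\end{fact}

\begin{fact}\label{f:small}
Consider a system of linear equations and of strict or non-strict linear
inequalities, with rational coefficients, in which some variables are required
to be integers.
If it has a solution, then it has a rational solution of size polynomial in the
size of the system.
\end{fact}

This is the mixed-integer form of the bound of~\cite{Pap81} used
in~\cite{FFP05}.
In detail, some solution has integer coordinates of polynomial size, even in
the presence of strict inequalities~\cite{BHRT20}.
Fix these coordinates, replace each $a\cdot\mathbf{x}<b$ by
$a\cdot\mathbf{x}+\varepsilon\le b$, and maximize $\varepsilon$ subject to
$\varepsilon\le1$.
This linear program has a finite positive optimum, which is attained at a
rational point of polynomial size~\cite[Chapter~10]{Sch86}.

\section{Repairing inconsistent databases}
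\begin{definition}[Repair]
An update $\rho$ of $D$ is a \emph{repair} w.r.t.\ $\AC$ if
$\rho(D)\models\AC$.
\end{definition}

Two lemmas are needed, the first for all the upper bounds and the second for
all the lower bounds.

\begin{lemma}\label{lem:short}
Fix $\DS$ and $\AC$.
For every instance $D$, ground atom $q$ and repair $\rho$ of $D$, there is a
repair $\rho'$ with rational values and of size polynomial in $D$ and $q$, such
that $\lambda(\rho')=\lambda(\rho)$, and $q\in\rho'(D)$ iff $q\in\rho(D)$.
\end{lemma}

\begin{proof}
Consider the obvious procedure for inspecting an update $\mathbf{x}$.
\begin{enumerate}
\item
Compare each cell with its old value.
Compare the updated tuples with $q$ and with one another, keeping one copy of
equal tuples.
\item
For each constraint and each assignment of updated tuples to the atoms of
$\phi$, test the equalities that make the assignment a match.
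For each match, evaluate the \texttt{WHERE} clause of each $\chi_i(X_i)$ on
every tuple of its relation, and then test the inequality in~(\ref{eq:ac}).
\end{enumerate}
The outcomes of these tests determine the set of changed cells, whether $q$ is
present, and whether $\mathbf{x}$ is a repair.
As $\AC$ is fixed, there are polynomially many tests.

Given the earlier outcomes, each test either does not depend on $\mathbf{x}$ or
is decided by the sign of an affine function $f(\mathbf{x})$ with rational
coefficients of polynomial size.
For a comparison of values or of attribute expressions this is immediate.
For the inequality in~(\ref{eq:ac}), the earlier outcomes have already fixed
the tuples to be summed, and each of them contributes an affine term.

Run the procedure on $\rho$ and, for each such $f$, record the one of
$f(\mathbf{x})<0$, $f(\mathbf{x})=0$, $f(\mathbf{x})>0$ that holds.
Require the integer cells to be integers.
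This system has polynomial size and is solved by $\rho$, so by
Fact~\ref{f:small} it has a rational solution $\rho'$ of polynomial size.
By induction along the run, the procedure performs the same tests on $\rho'$ as
on $\rho$, with the same outcomes.
\qed
\end{proof}

A repair is called \emph{short} if it has rational values and satisfies the
size bound of Lemma~\ref{lem:short}; when no query is involved, $q$ is any
fixed atom.
On rational input, the procedure above runs in polynomial time.

\medskip
For the lower bounds we use the scheme $\DS_0$ with the relations
\[
\Var(\mathit{Pos},\mathit{Neg},\Val),\qquad \Clause(L_1,L_2,L_3).
\]
Here $\Val$ is an integer and is the only measure attribute.
The other attributes hold strings, which name literals $x$ and $\bar x$.
Let $\tau(\ell)$ abbreviate $\chi^+(\ell)+\chi^-(\ell)$, where
\[
\begin{array}{l}
\chi^+(\ell)=\texttt{SELECT sum(Val) FROM Var WHERE Pos}=\ell,\\
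\chi^-(\ell)=\texttt{SELECT sum(1-Val) FROM Var WHERE Neg}=\ell .
\end{array}
\]
The set $\AC_0$ contains the single constraint
\begin{equation}\label{eq:one}
\Clause(a,b,c)\implies \tau(a)+\tau(b)+\tau(c)\ge1 .
\end{equation}

\begin{lemma}\label{lem:enc}
Given a formula $F$ and a set $P$ of its variables, one can compute in
polynomial time an instance $D=D(F,P)$ of $\DS_0$ that violates $\AC_0$ and has
a distinct cell for each variable.
There is a map $\rho\mapsto M_\rho$ from the repairs of $D$ onto the models of
$F$ such that:
\begin{enumerate}
\item[(a)]
$\lambda(\rho)$ is the disjoint union of the cells of $M_\rho\cap P$ and of a
set that does not depend on $\rho$;
\item[(b)]
for each variable $x$ of $F$, $\Var(x,\bar x,0)\in\rho(D)$ iff
$x\notin M_\rho$;
\item[(c)]
given a model $M$, a repair $\rho$ with $M_\rho=M$ can be computed in
polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
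Take $F'$ from Fact~\ref{f:cnf}.
Let $V$ consist of the variables of $F$ and $F'$ and of one unused variable, so
that $V\ne P$.
Relation $\Clause$ holds the clauses of $F'$, together with $(x,x,\bar x)$ and
$(x,\bar x,\bar x)$ for each $x\in V$.
Relation $\Var$ holds
\[
\Var(x,\bar x,0)\ \text{ for }x\in P,\qquad
\Var(x,\bar x,2)\ \text{ for }x\in V\setminus P .
\]
If the cell of $x$ has value $v$, then $\tau(x)=v$ and $\tau(\bar x)=1-v$.
For the two added clauses, (\ref{eq:one}) reads $v\ge0$ and $v\le1$.
On values in $\{0,1\}$, it says that the clause is true.
Hence $D$ is inconsistent, and its repairs are exactly the assignments
$V\to\{0,1\}$ that satisfy $F'$.
Such an assignment changes every cell of $V\setminus P$, and it changes the
cell of $x\in P$ iff it makes $x$ true.
Let $M_\rho$ be its restriction to the variables of $F$.
Then (a) and (b) hold, and Fact~\ref{f:cnf} gives surjectivity and (c).
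\qed
\end{proof}

\begin{theorem}[Repair existence]\label{th:exist}
Deciding whether an inconsistent database has a repair is NP-complete.
\end{theorem}

\begin{proof}
(Membership) By Lemma~\ref{lem:short}, it suffices to guess a short repair.\\
(Hardness) $D(F,\emptyset)$ has a repair iff $F$ is satisfiable.
\qed
\end{proof}

\noindent\textbf{Remark.}
In $\AC_0$ the measure attribute is only summed, and is never used to select
tuples.
If selections on it are used, all the lower bounds of this paper also hold when
$\Val$ is real.
Let $\chi^+(\ell)$ count the tuples with $\mathit{Pos}=\ell$ and $\Val=1$, and
let $\chi^-(\ell)$ count those with $\mathit{Neg}=\ell$ and $\Val=0$, both by
means of \texttt{sum(1)}.
The added clauses again force $v\in\{0,1\}$, and the rest of the proof of
Lemma~\ref{lem:enc} is unchanged.

\subsection{Minimal repairs}
\begin{definition}[Minimal repairs]
A repair $\rho$ of $D$ is \emph{set}-minimal if no repair $\rho'$ of $D$ has
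$\lambda(\rho')\subsetneq\lambda(\rho)$.
It is \emph{card}-minimal if no repair $\rho'$ of $D$ has
$|\lambda(\rho')|<|\lambda(\rho)|$.
\end{definition}

Given $F$ and $P$, call $M\cap P$ the \emph{trace} of a model $M$ of $F$.
Say that $M$ is \emph{set}-minimal [resp.\ \emph{card}-minimal] if its trace is
minimal under inclusion [resp.\ has least size] among all traces.
By Lemma~\ref{lem:enc}(a) and surjectivity, under either semantics,
\begin{equation}\label{eq:min}
\text{a repair $\rho$ of $D(F,P)$ is minimal iff the model $M_\rho$ is minimal.}
\end{equation}

\begin{theorem}[Minimal-repair checking]\label{th:check}
Under either semantics, deciding whether a given repair of an inconsistent
database is minimal is coNP-complete.
\end{theorem}

\begin{proof}
(Membership) By Lemma~\ref{lem:short}, if a smaller repair exists then a short
one exists.\\
(Hardness) Given a formula $H$, take a new variable $w$, and let $F=H\vee w$
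and $P=\{w\}$.
The model $\{w\}$ is minimal iff $H$ is unsatisfiable.
Apply Lemma~\ref{lem:enc}(c) and~(\ref{eq:min}).
\qed
\end{proof}

\subsection{Consistent query answers}
\begin{definition}[Consistent query answer]
A \emph{query} is a ground atom $q$ over $\DS$.
Its consistent answer $q^{set}(D)$ [resp.\ $q^{card}(D)$] is true iff
$q\in\rho(D)$ for all \emph{set}-minimal [resp.\ \emph{card}-minimal] repairs
$\rho$ of $D$.
\end{definition}

In the upper bounds, $q$ may be part of the input.
In the lower bounds, we reserve a variable name $w$ and use the fixed query
$q_0=\Var(w,\bar w,0)$.
If $w$ occurs in $F$, then Lemma~\ref{lem:enc}(b) and~(\ref{eq:min}) give,
under either semantics:
\begin{equation}\label{eq:cqa}
\begin{array}{c}
\text{the consistent answer of $q_0$ on $D(F,P)$ is true}\\
\text{iff $w$ is false in every minimal model of $F$.}
\end{array}
\end{equation}

\begin{theorem}[Consistent query answer under \emph{set}-minimal semantics]
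\label{th:set}
For every fixed $\DS$ and $\AC$, deciding whether $q^{set}(D)$ is true is in
$\Pi_2^p$.
The problem is $\Pi_2^p$-hard for $\DS_0$, $\AC_0$ and $q_0$.
\end{theorem}

\begin{proof}
(Membership)
The answer is true iff for every repair $\rho$ with $q\notin\rho(D)$ there is a
repair $\rho'$ with $\lambda(\rho')\subsetneq\lambda(\rho)$.
By Lemma~\ref{lem:short}, both quantifiers can be restricted to short repairs.

\smallskip\noindent
(Hardness)
Given $\forall X\,\exists Y\,H(X,Y)$, take $w$ and a copy
$X'=\{x':x\in X\}$ of $X$ as new variables, and let
\[
F=(H\vee w)\wedge\bigwedge_{x\in X}(x'\leftrightarrow\neg x),
\qquad P=X\cup X'\cup\{w\}.
\]
For an assignment $\sigma$ to $X$, let
$S_\sigma=\{x:\sigma(x)=1\}\cup\{x':\sigma(x)=0\}$.
The traces of the models of $F$ are all the sets $S_\sigma\cup\{w\}$, together
with those sets $S_\sigma$ for which $H(\sigma,Y)$ is satisfiable.
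The sets $S_\sigma$ all have size $|X|$, so none of them contains another.
Therefore $S_\sigma$ is the only possible trace strictly inside
$S_\sigma\cup\{w\}$, and the latter is minimal iff $H(\sigma,Y)$ is
unsatisfiable.
So $w$ is false in every \emph{set}-minimal model iff
$\forall X\,\exists Y\,H$ is true, and~(\ref{eq:cqa}) applies.
\qed
\end{proof}

\begin{theorem}[Consistent query answer under \emph{card}-minimal semantics]
\label{th:card}
For every fixed $\DS$ and $\AC$, deciding whether $q^{card}(D)$ is true is in
$\Delta_2^p[\log n]$.
The problem is $\Delta_2^p[\log n]$-hard for $\DS_0$, $\AC_0$ and $q_0$.
\end{theorem}

\begin{proof}
(Membership)
By Lemma~\ref{lem:short}, it is in NP to decide whether some repair $\rho$ has
$|\lambda(\rho)|\le k$, with or without the additional condition
$q\notin\rho(D)$.
If $D$ has no repair, the answer is true.
Otherwise, find the least feasible $k$ by binary search between $0$ and the
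number of cells.
The answer is true iff no repair $\rho$ has $|\lambda(\rho)|\le k$ and
$q\notin\rho(D)$, which takes one more oracle call.

\smallskip\noindent
(Hardness)
Let a language be decided by a polynomial-time machine that asks $O(\log n)$
satisfiability questions.
By adding counters, we may assume that both bounds hold whatever answers the
machine receives.
On a given input, simulate it on all sequences of answers.
This yields, in polynomial time, a binary tree of logarithmic depth whose inner
nodes carry formulas $H_1,\dots,H_m$ and whose leaves accept or reject.
Rename variables so that the $H_i$ share none.

Take new variables $w,p_1,\dots,p_m$.
Label the ``unsatisfiable'' edge out of node $i$ with $p_i$, and the other edge
with $\neg p_i$.
Let $G$ be the disjunction, over the accepting leaves, of the conjunction of
the labels on the path to the leaf.
Put
\[
F=(w\leftrightarrow\neg G)\wedge\bigwedge_{i=1}^{m}(H_i\vee p_i),
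\qquad P=\{p_1,\dots,p_m\},
\]
and let $S=\{p_i:H_i\text{ is unsatisfiable}\}$.
Every trace contains $S$.
Moreover $S$ is itself a trace, because the satisfiable $H_i$ can be satisfied
simultaneously and $w$ can then be set to $\neg G$.
Thus the \emph{card}-minimal models are those with trace $S$.
In these models the true labels are the correct oracle answers, so $G$ is true,
and $w$ is false, iff the machine accepts.
Again~(\ref{eq:cqa}) applies.
\qed
\end{proof}

\section*{Conclusions and Future Work}
The data complexity of consistent answers to ground atoms under linear
aggregate constraints comes down to two observations.
Checking a repair involves only linear tests on the new values, and this gives
the upper bounds.
A cell that every repair must change can carry an existential choice at no
extra cost, and this gives the lower bounds from a single inequality.
Both observations use the fact that minimality depends only on the set of
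changed cells.
Orders that also measure the amount of change, as in~\cite{BBFL08}, are not
covered, and it would be interesting to see how much of the argument carries
over to them.

\begin{thebibliography}{99}
\bibitem{ABC99}
M.~Arenas, L.~Bertossi, J.~Chomicki.
Consistent query answers in inconsistent databases.
\emph{Proc.\ PODS}, 68--79, 1999.

\bibitem{BBFL08}
L.~Bertossi, L.~Bravo, E.~Franconi, A.~Lopatenko.
The complexity and approximation of fixing numerical attributes in databases
under integrity constraints.
\emph{Information Systems} 33, 407--434, 2008.

\bibitem{BHRT20}
R.~Bottesch, M.~W.~Haslbeck, A.~Reynaud, R.~Thiemann.
Verifying a solver for linear mixed integer arithmetic in Isabelle/HOL.
\emph{Proc.\ NFM}, LNCS 12229, 233--250, 2020.

\bibitem{BH91}
S.~R.~Buss, L.~Hay.
On truth-table reducibility to SAT.
\emph{Information and Computation} 91, 86--102, 1991.

\bibitem{CM05}
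J.~Chomicki, J.~Marcinkowski.
Minimal-change integrity maintenance using tuple deletions.
\emph{Information and Computation} 197, 90--121, 2005.

\bibitem{Cook71}
S.~A.~Cook.
The complexity of theorem-proving procedures.
\emph{Proc.\ STOC}, 151--158, 1971.

\bibitem{CPW18}
N.~Creignou, R.~Pichler, S.~Woltran.
Do hard SAT-related reasoning tasks become easier in the Krom fragment?
\emph{Logical Methods in Computer Science} 14(4), 2018. arXiv:1711.07786.

\bibitem{dKK89}
J.~de Kleer, K.~Konolige.
Eliminating the fixed predicates from a circumscription.
\emph{Artificial Intelligence} 39, 391--398, 1989.

\bibitem{EG92}
T.~Eiter, G.~Gottlob.
On the complexity of propositional knowledge base revision, updates, and
counterfactuals.
\emph{Artificial Intelligence} 57, 227--270, 1992.

\bibitem{EG93}
T.~Eiter, G.~Gottlob.
Propositional circumscription and extended closed-world reasoning are
$\Pi_2^p$-complete.
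\emph{Theoretical Computer Science} 114, 231--245, 1993.

\bibitem{FFP05}
S.~Flesca, F.~Furfaro, F.~Parisi.
Consistent query answers on numerical databases under aggregate constraints.
\emph{Proc.\ DBPL}, LNCS 3774, 279--294, 2005. arXiv:cs/0505059.

\bibitem{FFP10}
S.~Flesca, F.~Furfaro, F.~Parisi.
Querying and repairing inconsistent numerical databases.
\emph{ACM Transactions on Database Systems} 35(2), article 14, 2010.

\bibitem{Karp72}
R.~M.~Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, 85--103, Plenum, 1972.

\bibitem{Koi94}
P.~Koiran.
Computing over the reals with addition and order.
\emph{Theoretical Computer Science} 133, 35--47, 1994.

\bibitem{LB07}
A.~Lopatenko, L.~Bertossi.
Complexity of consistent query answering in databases under cardinality-based
and incremental repair semantics.
\emph{Proc.\ ICDT}, 2007. arXiv:cs/0604002.

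\bibitem{Pap81}
C.~H.~Papadimitriou.
On the complexity of integer programming.
\emph{Journal of the ACM} 28, 765--768, 1981.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SC10}
S.~Staworko, J.~Chomicki.
Consistent query answers in the presence of universal constraints.
\emph{Information Systems} 35, 1--22, 2010. arXiv:0809.1551.

\bibitem{Sto76}
L.~J.~Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1--22, 1976.

\bibitem{Tse68}
G.~S.~Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II},
1968.

\bibitem{Wag90}
K.~W.~Wagner.
Bounded query classes.
\emph{SIAM Journal on Computing} 19, 833--846, 1990.
\end{thebibliography}
\end{document}
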